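\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Proof of Irvine's Conjecture by Counting Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Irvine conjectured that the recurrence $g_0=0$,
$g_n=n-g_{\lfloor g_{n-1}/2\rfloor}$ generates the partial sums of the fixed
point of the morphism $1\to110$, $0\to11$. Shallit proved this with finite
automata and a theorem-prover. We give a proof of a few lines, with no machine
computation, by counting the zeros in a prefix of the fixed point.

\medskip
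\noindent Key words: Irvine's conjecture, Gutkovskiy's sequence, nested
recurrence, morphism, double counting.
\end{abstract}

\section{Introduction}

A nested recurrence often becomes transparent once one knows what each of its
terms counts. This note treats an example in which that knowledge is the
whole proof.

Gutkovskiy's sequence dates from 2017 and is entry \seqnum{A286389} of the
On-Line Encyclopedia of Integer Sequences \cite{OEIS}. It is defined by
\begin{equation}
g_0=0,\qquad g_n=n-g_{\lfloor g_{n-1}/2\rfloor}\quad(n\geq1).
\label{rec}
\end{equation}
Without the division by $2$, this would be Hofstadter's $G$-sequence
\cite[p.~137]{Hofstadter}.

Let $h$ be the morphism $1\to110$, $0\to11$. Each of the words
$1,h(1),h^2(1),\ldots$ is a proper prefix of the next. Their limit
$${\bf k}=k_1k_2k_3\cdots=11011011110\cdots$$
is Kimberling's sequence \seqnum{A285431}, and it satisfies
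$h({\bf k})={\bf k}$. In 2022 Sean A. Irvine conjectured that
$g_n=k_1+\cdots+k_n$ for every $n\geq0$. Table~\ref{tab} shows how the two
sequences begin.

\begin{table}[H]
\centering
\begin{tabular}{c|ccccccccccccccc}
$n$  &0&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\
\hline
$g_n$&0&1&2&2&3&4&4&5&6&7&8&8&9&10&10\\
$k_n$& &1&1&0&1&1&0&1&1&1&1&0&1&1&0
\end{tabular}
\caption{The sequences of Gutkovskiy and Kimberling.}
\label{tab}
\end{table}

Shallit \cite{Shallit} settled the conjecture, and his is the only earlier
proof known to us. He works in a numeration system adapted to $h$, guesses a
$42$-state automaton for addition and a $17$-state automaton for $g_n$, and
has the theorem-prover {\tt Walnut} verify both automata and then the
conjecture. His method also yields other results, such as the critical exponent
of $\bf k$, that we do not consider here.

Here we prove the conjecture directly from the equation
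$h({\bf k})={\bf k}$. The point is that the term subtracted in \eqref{rec} is
the number of zeros among the first $n$ letters of $\bf k$. No result from the
literature is used.

\section{From the morphism to the recurrence}

Put $s_n=k_1+\cdots+k_n$, with $s_0=0$. Thus $s_n$ is the number of ones among
the first $n$ letters of $\bf k$, and $n-s_n$ is the number of zeros.

\begin{proposition}
For $n\geq1$ we have $n-s_n=s_{\lfloor s_{n-1}/2\rfloor}$.
\label{count}
\end{proposition}

\begin{proof}
Cut $\bf k$ into blocks as ${\bf k}=h(k_1)\,h(k_2)\,h(k_3)\cdots$. The $m$th
block consists of two ones followed by $k_m$ zeros. So its zero, if it has
one, comes immediately after the $(2m)$th one of $\bf k$. That zero is among
the first $n$ letters exactly when the $(2m)$th one is among the first $n-1$
letters, that is, when $2m\leq s_{n-1}$. Counting the zeros of
$k_1\cdots k_n$ block by block therefore gives
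\[
n-s_n=\sum_{1\leq m\leq s_{n-1}/2}k_m=s_{\lfloor s_{n-1}/2\rfloor}.\qedhere
\]
\end{proof}

For example, take $n=11$ in
${\bf k}=110\,|\,110\,|\,11\,|\,110\,|\,110\cdots$. Since $s_{10}=8$, the
zeros to be counted are those of the first four blocks, and there are
$k_1+k_2+k_3+k_4=3$ of them.

The idea of linking a nested recurrence to letter counts in a morphic word, by
counting block by block, is not new. It appears in the work of Celaya and
Ruskey \cite[Lemma~2 and Theorem~4]{CR} and of Letouzey, Li, and Steiner
\cite[Section~4]{LLS}, for recurrences that involve no division. The location
of the zeros of $\bf k$ is also known in another form: if $A_j$ and $B_j$ are
the positions of the $j$th one and the $j$th zero, then $B_j=2A_j+j$. Fokkink,
Ortega, and Rust \cite[Section~4]{FOR} record this in connection with a game
of Fraenkel \cite{Fraenkel}. What we add is the observation that counting
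these zeros produces Gutkovskiy's recurrence.

\section{Proof of Irvine's conjecture}

It remains only to note that the recurrence determines its solution.

\begin{theorem}
The recurrence \eqref{rec} defines $g_n$ for every $n\geq0$, and
$g_n=\sum_{1\leq i\leq n}k_i$.
\label{main}
\end{theorem}

\begin{proof}
We have $g_0=0=s_0$. Let $n\geq1$, and assume that $g_i$ is defined and equal
to $s_i$ for $0\leq i<n$. Then
$m=\lfloor g_{n-1}/2\rfloor=\lfloor s_{n-1}/2\rfloor$ satisfies $0\leq m<n$,
because $0\leq s_{n-1}\leq n-1$. Hence $g_n$ is defined, and
Proposition~\ref{count} gives $g_n=n-g_m=n-s_m=s_n$.
\end{proof}

\section{Some related sequences}

The divisor $2$ entered the argument only as the number of ones in a block, so
any positive integer can take its place. Below, $1^d$ denotes a run of $d$
ones.

\begin{theorem}
Let $d\geq1$ be an integer, and let ${\bf x}=x_1x_2x_3\cdots$ be the infinite
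fixed point of the morphism $1\to1^d0$, $0\to1^d$. Then the recurrence
$$f_0=0,\qquad f_n=n-f_{\lfloor f_{n-1}/d\rfloor}\quad(n\geq1)$$
defines $f_n$ for every $n\geq0$, and $f_n=\sum_{1\leq i\leq n}x_i$.
\label{general}
\end{theorem}

\begin{proof}
Put $t_n=x_1+\cdots+x_n$. The image of $x_m$ contains $x_m$ zeros, and its
zero, if it has one, comes immediately after the $(dm)$th one of $\bf x$. For
$n\geq1$, that zero is among the first $n$ letters exactly when
$dm\leq t_{n-1}$. Hence $n-t_n=t_{\lfloor t_{n-1}/d\rfloor}$. Since $t_0=0$
and $0\leq\lfloor t_{n-1}/d\rfloor<n$, induction gives $f_n=t_n$, as in
Theorem~\ref{main}.
\end{proof}

\begin{remark}
For $d=1$, Theorem~\ref{general} is the known fact that Hofstadter's
$G$-sequence lists the partial sums of the Fibonacci word $10110101\cdots$;
see, for instance, \cite[Proposition~4.3]{LLS}.
\end{remark}

\end{document}
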